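# An Impossibility Theorem for Housing Markets on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market on a social network, some agents take part only if they are invited. A mechanism must therefore elicit invitations as well as preferences. The main theorem of Song, Yang and Zhao (AAMAS 2025) states that their mechanism, Connected Trading Cycles (CTC), is individually rational (IR), incentive compatible (IC), and both stable and optimal under complete components (stable-cc and optimal-cc).

We show that this theorem is false and that a different mechanism cannot repair it. Suppose that there are at least four agents, at least two of whom need an invitation, and that all networks and strict preferences are allowed. Then no deterministic mechanism is IR, IC and optimal-cc, even if optimality is required only for pairs of neighbors. The proof consists of three short lemmas and uses no earlier result. We also exhibit a profitable misreport in CTC on a four-agent path, and verify that any two of the three properties can be met together.

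## 1 Introduction

In a housing market, each agent owns one house, and houses are exchanged without money. On a social network, the market starts with a few agents and grows by invitation [3]. An agent may prefer to leave a neighbor out, since the neighbor may want the same house. For this reason Top Trading Cycles (TTC) [8] is not incentive compatible on networks, and Pareto optimality cannot in general be combined with IR and IC [3, 10].

Song, Yang and Zhao [9] propose to ask for optimality and stability only within groups of mutual neighbors. Optimal-cc forbids such a group to gain by exchanging its assigned houses. Stable-cc forbids it to gain by leaving with its endowments. Their main result (Theorem 5.7 together with Appendix B.3) is that CTC has both properties and is also IR and IC.

We set out to simplify the proof of that result. **We give no such proof, because the result is false.** We give instead a short proof that the properties are incompatible. It uses two adjacent agents with two common neighbors. Neither of the two can exclude a common neighbor alone, but each can do so once the other has withheld her invitation. IC must hold in that situation too, and this fixes enough allocations to force a contradiction.

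Our contributions are as follows.

- We prove that no deterministic mechanism is IR, IC and optimal-cc on all networks and strict preferences, provided there are at least four agents and at least two are not initial participants (Theorem 4.1). The proof does not use stability.
- We show directly that CTC is not IC, and identify the step at which its published proof fails (Proposition 5.3).
- We verify that none of the three properties can be dropped from the impossibility (Table 1).

**Table 1.** Mechanisms meeting two of IR, IC and optimal-cc. Optimality and stability concern the agents who enter the market.

| Mechanism | Satisfies | Gives up |
|---|---|---|
| TTC [8] | IR, optimal-cc, stable-cc | IC |
| Swap With Neighbors [9, 10] | IR, IC, stable-cc | optimal-cc |
| Serial dictatorship by distance | IC, optimal-cc | IR |

## 2 Related Work

Li et al. [4] introduced invitation incentives in auctions. Kawasaki et al. [3] brought them to housing markets on directed networks and proved that IR, IC and Pareto optimality conflict. Yang et al. [10] proved the same for undirected networks. They also defined stable-cc and studied Swap With Neighbors and Leave and Share. Zhang and Tang [11] studied another variant of TTC, mainly on trees.

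The closest earlier impossibility is Theorem 4.8 of [9]. It concerns a stronger optimality notion, which also rules out improvements by groups that lack one edge. Its example has the same four-vertex shape as ours, with two of the edges one-way. Our theorem needs only improvements by two mutual neighbors. We know of no earlier refutation of the positive result of [9].

Without a network, Ma [5] characterized TTC by IR, strategy-proofness and Pareto optimality. Ekici [1] showed that Pareto optimality can be weakened to pair-efficiency, which excludes profitable exchanges between two agents. Edge-efficiency, defined below, is Ekici's axiom restricted to neighbors. Our method of lengthening and shortening one preference list at a time is standard in such characterizations.

## 3 The Model

We use the model of [9]. Each agent $i\in N=\{1,\dots,n\}$ owns a house $h_i$ and has a strict preference $\succ_i$ over all houses. The agents are the vertices of an undirected network, in which $i$ has neighbor set $r_i$. A *profile* consists of a network and a preference for each agent. All profiles are allowed. A nonempty set $N_0\subseteq N$ of initial participants is fixed.

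Agent $i$ reports a preference and a set $r_i'\subseteq r_i$. She *withholds* the neighbors in $r_i\setminus r_i'$. The reports define a directed graph with an edge $\langle i,j\rangle$ whenever $j\in r_i'$. An agent is *qualified* if she is reachable from $N_0$ in this graph.

**Definition 3.1.** A *diffusion matching mechanism* is a deterministic map from reports to one-to-one assignments of houses to agents. Unqualified agents keep their own houses, and their reports do not affect the assignment.

**Definition 3.2 (IR and IC).** A mechanism is *IR* if a truthful agent never receives a house worse than her own. It is *IC* if no report gives an agent a better house than the truthful one does. Both conditions must hold whatever the others report.

The remaining properties concern the assignment made at each profile when everyone is truthful. A *complete component* is a set of qualified agents who are pairwise neighbors.

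**Definition 3.3 (Optimal-cc and stable-cc).** A mechanism is *optimal-cc* if no complete component can redistribute its assigned houses so that no member is worse off and some member is better off. It is *stable-cc* if no complete component can achieve this by redistributing its endowments.

Definitions 4.4 and 4.5 of [9] do not explicitly restrict components to qualified agents. The restriction is natural because unqualified agents cannot trade. It can only weaken the properties, so our impossibility covers both readings.

**Definition 3.4 (Edge-efficiency).** A mechanism is *edge-efficient* if there are never two qualified neighbors each of whom prefers the other's assigned house to the one she is assigned.

Two qualified neighbors form a complete component, so optimal-cc implies edge-efficiency.

## 4 The Boundaries

### 4.1 The Impossibility Result

**Theorem 4.1 (Impossibility for edge-efficiency, IC and IR).** *Let $n\ge4$ and $|N\setminus N_0|\ge2$. No diffusion matching mechanism is IR, IC and edge-efficient. In particular, none is IR, IC and optimal-cc.*

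Suppose that such a mechanism exists. Number the agents so that $1\in N_0$ and $3,4\notin N_0$. Let $D$ be the network in Figure 1, in which all pairs among $1,2,3,4$ are adjacent except $\{3,4\}$. Any further agent is adjacent only to agent 1, ranks her own house first, and is always truthful. By IR she keeps her house, so we ignore her.

```
      3                  3
     / \                / \
    1---2              1---2
     \ /
      4                  4

      D                  D'
```

**Figure 1.** The network $D$, and the network $D'$ obtained by deleting the edges at agent 4.

An agent *lists* the houses that she prefers to her own. We write a list by its indices, best first, and a profile by its four lists. For example, $(32,1,42,3)$ stands for
$$h_3\succ_1h_2\succ_1h_1,\qquad h_1\succ_2h_2,\qquad h_4\succ_3h_2\succ_3h_3,\qquad h_3\succ_4h_4.$$
For each agent and list, fix any order of the remaining houses. Unless stated otherwise, the network is $D$ and everyone is truthful.

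At a given profile, an agent *can obtain* a house if some preference report gives it to her, with everything else held fixed. We use two facts throughout.

- The houses that an agent can obtain do not depend on her own preference. By IC, she receives the best of them.
- By IR, a truthful agent receives a listed house or her own.

### 4.2 Forced Allocations

**Lemma 4.2.** *In any network, let $i,j,k$ be distinct qualified agents, with $j$ and $k$ adjacent to $i$. If $j$ lists only $h_i$ and $k$ lists only $h_j$, then $i$ can obtain $h_k$.*

*Proof.* We claim that if $i$ can obtain a house $h$, and a qualified neighbor $m$ lists only $h$, then $i$ can obtain $h_m$. Let $i$ rank $h_m$ first and $h$ second. By IC she receives one of the two. If she receives $h$, then $m$ keeps $h_m$ by IR, and the pair $i,m$ violates edge-efficiency. So she receives $h_m$, which proves the claim.

Agent $i$ can obtain $h_i$ by ranking it first. Apply the claim with $m=j$ and then with $m=k$. ∎

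The next lemma is the only place where invitations are withheld.

**Lemma 4.3.** *At $(3,1,42,3)$, agent 1 receives $h_3$ and agent 2 receives $h_1$.*

*Proof.* First take these preferences on $D'$. Agent 4 is unqualified and keeps $h_4$, whatever preferences are reported. By Lemma 4.2 with $(i,j,k)=(3,1,2)$, agent 3 can obtain $h_2$, so she receives it. By IR, agent 2 then receives $h_1$, and agent 1 receives $h_3$.

Now let the true network be $D$. All preferences are reported truthfully in the following three situations.

1. *Agents 1 and 2 both withhold agent 4.* The qualified agents report exactly as on $D'$, so agent 1 receives $h_3$.
2. *Only agent 2 withholds agent 4.* By IC and the first situation, agent 1 receives $h_3$. By IR, agent 4 then receives $h_4$, and agent 3 receives $h_2$. This leaves $h_1$ for agent 2.
3. *Nobody withholds.* By IC and the second situation, agent 2 receives $h_1$. By IR, agent 1 receives $h_3$. ∎

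**Lemma 4.4.** *Let $L$ be either of the lists $1$ and $41$. At $(32,L,42,31)$, agent 3 receives $h_4$.*

*Proof.* We change one list at a time.

(a) At $(3,L,42,3)$, agent 2 can obtain $h_1$ by Lemma 4.3, so she does not keep $h_2$. It goes to agent 3, the only agent who lists it. Hence agent 3 cannot obtain $h_4$.

(b) At $(3,L,4,3)$, agent 3 still cannot obtain $h_4$, so she keeps $h_3$. Hence agent 4 cannot obtain $h_3$.

(c) At $(3,L,4,1)$, agent 1 receives $h_3$, by Lemma 4.2 with $(i,j,k)=(1,4,3)$. By IR, agent 3 receives $h_4$, and then agent 4 receives $h_1$.

(d) At $(3,L,4,31)$, agent 4 receives $h_1$, by (b) and (c). By IR, agent 1 receives $h_3$.

(e) At $(32,L,4,31)$, agent 1 receives $h_3$, by (d). By IR, agent 3 receives $h_4$.

(f) At $(32,L,42,31)$, agent 3 receives $h_4$, by (e). ∎

### 4.3 The Contradiction

*Proof of Theorem 4.1.* The proofs of Lemmas 4.3 and 4.4 remain valid under the relabeling $1\leftrightarrow2$, $3\leftrightarrow4$. Indeed, the relabeling preserves adjacency among the four agents, and deleting the edges at either 3 or 4 disqualifies exactly that agent. No symmetry of the mechanism is needed.

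The profile $(32,41,42,31)$ is unchanged by this relabeling. At this profile, Lemma 4.4 and its mirror image give $h_4$ to agent 3 and $h_3$ to agent 4. The neighbors 1 and 2 are left with $h_1$ and $h_2$, and each prefers the other's endowment. By edge-efficiency, agent 2 receives $h_1$.

Agent 2 therefore also receives $h_1$ at $(32,1,42,31)$. There agent 3 receives $h_4$, by Lemma 4.4. Since $h_1$ and $h_4$ are taken, IR gives $h_3$ to agent 4.

Agent 4 therefore also receives $h_3$ at $(32,1,42,3)$. But by Lemma 4.3, agent 1 can obtain $h_3$ at this profile, and she ranks it first. So $h_3$ is assigned to both agent 1 and agent 4, a contradiction. ∎

The proof applies IR only to truthful agents, and edge-efficiency only to truthful reports on undirected networks. Thus it does not depend on whether these properties are also imposed at other reports.

## 5 The Mechanisms

We first show that any two of IR, IC and optimal-cc are compatible, and then return to CTC. The mechanisms are known or standard. Details are in the appendices.

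In TTC, every remaining agent points to the owner of her favorite remaining house. The agents on cycles receive the houses they point to and leave, and the step is repeated. We use two classical facts about markets with strict preferences.

- **(T1)** No coalition can redistribute its endowments so that all its members are at least as well off as under TTC and one is better off [7]. In particular, TTC is IR and Pareto optimal.
- **(T2)** No agent gains in TTC by misreporting her preference [6].

By (T1), running TTC on the qualified agents is IR, optimal-cc and stable-cc.

### 5.1 Swap With Neighbors

Swap With Neighbors (SWN) [9, 10] runs TTC on the qualified agents with *restricted rankings*. The restricted ranking of agent $i$ begins with the houses owned by $r_i'\cup\{i\}$, in her reported order, and puts all other houses last. The following result is from [9]. Appendix B derives it from (T1) and (T2).

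**Proposition 5.1.** *SWN is IR, IC and stable-cc.*

### 5.2 Serial Dictatorship by Distance

Order the qualified agents by their distance from $N_0$ in the reported graph, breaking ties by index. Distance orders are also used in [2, 9, 10]. Each agent in turn takes her favorite remaining house among those owned by qualified agents.

**Proposition 5.2.** *Serial dictatorship by distance is IC and optimal-cc.*

### 5.3 Connected Trading Cycles

By Theorem 4.1, CTC fails one of its claimed properties under every fixed tie-breaking rule. This conclusion does not depend on the details of CTC. Running the algorithm gives a specific failure.

**Proposition 5.3.** *CTC is not IC. On the path $1-2-3-4$ with $N_0=\{1\}$ and lists $(3,41,14,2)$, agent 3 keeps $h_3$ when truthful, and receives $h_4$ when she lists only $h_4$.*

The IC proof in [9, Appendix B.3] assumes that the chain of pointers completing an agent's cycle under a misreport is also available under her true report. Here that chain is $4\to2\to1\to3$. While agent 3 truthfully points to agent 1, CTC makes agents 4 and 1 give up their first choices. The chain is gone by the time agent 3 asks for $h_4$.

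## 6 Conclusion

With at least four agents, at least two of whom need an invitation, no deterministic mechanism for general networks and strict preferences combines IR and IC with efficiency between neighbors. Stable-cc remains attainable with IR and IC, but optimal-cc does not.

Some condition on $N_0$ is necessary, since TTC has all four properties when $N_0=N$. We have not settled the cases of three agents or of exactly one non-initial agent. We also leave open whether some mechanism has all four properties on trees. Proposition 5.3 shows that CTC does not.

## Appendix A: A Detailed Counterexample for CTC

*Proof of Proposition 5.3.* We recall the rules of [9, Section 5.3] that arise on this path. The distance order is $1,2,3,4$, without ties. Each agent first points to the owner of her favorite house. To *advance* is to move this pointer permanently to her next choice.

In each round, CTC follows pointers from the first unsettled agent until it finds a cycle $C$. It takes the smallest connected set $T\supseteq C$ that is closed under pointers. Each agent of $T$ marks the directed network edges on the route to her target. An agent pointing to herself marks her outgoing edges, and her route is empty. Let $S$ consist of the agents of $T$ who have another agent's mark on their route but none on their outgoing edges. Three cases occur below.

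- If $S=\emptyset$ and $T=C$, the cycle trades and is settled. Remaining agents advance past settled agents (step c.ii).
- If $S\setminus C\neq\emptyset$, its first member advances (step c.iv).
- If $S$ consists of one agent of $C$, she advances (step c.v).

The table shows the first two rounds of each run. A *shared* edge is one with two marks.

| List of agent 3 | Round | Targets of $1,2,3,4$ | $C$ | $T$ | Shared edges | $S$ | Action |
|---|---|---|---|---|---|---|---|
| $14$ (true) | 1 | $3,4,1,2$ | $\{1,3\}$ | $N$ | $\langle2,3\rangle,\langle3,2\rangle$ | $\{1,4\}$ | 4 advances |
| $14$ (true) | 2 | $3,4,1,4$ | $\{1,3\}$ | $N$ | $\langle2,3\rangle$ | $\{1\}$ | 1 advances |
| $4$ (false) | 1 | $3,4,4,2$ | $\{2,4\}$ | $\{2,3,4\}$ | $\langle3,4\rangle$ | $\{2\}$ | 2 advances |
| $4$ (false) | 2 | $3,1,4,2$ | $N$ | $N$ | none | $\emptyset$ | all trade |

After two truthful rounds, agents 1 and 4 point to themselves. They are settled with their own houses in the next two rounds. Agents 2 and 3 then have no listed house left and also keep their own. Under the misreport, agent 3 receives $h_4\succ_3h_3$. ∎

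## Appendix B: Proofs for the Mechanisms

An agent's report cannot affect whether she is qualified, because a shortest path to her uses none of her outgoing edges. It therefore suffices to check IC for qualified agents.

*Proof of Proposition 5.1.* An agent's own house remains available as long as she does. So agent $i$ only points within $r_i'\cup\{i\}$, and qualified agents only point to qualified agents. Running TTC on all of $N$ with the restricted rankings therefore gives the qualified agents the same houses as SWN does.

In this fixed market, a misreport by $i$ merely changes her ranking. Under every report she receives a house owned by $r_i\cup\{i\}$. On those houses, her truthful restricted ranking agrees with $\succ_i$. Hence (T2) gives IC and (T1) gives IR.

A member $i$ of a blocking complete component also compares only houses owned by $r_i\cup\{i\}$. Such a component would therefore block TTC under the restricted rankings, contrary to (T1). ∎

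*Proof of Proposition 5.2.* Consider any nontrivial redistribution among qualified agents, and take the earliest agent whose house changes. Her new house was available at her turn, so she is worse off. This gives optimal-cc.

For IC, an agent's preference report does not affect the houses available at her turn. Suppose that agent $i$, at distance $d$, withholds some neighbors. No distance decreases. Distances of at most $d$ are unchanged, since the corresponding shortest paths use no edge leaving $i$. So the same agents precede $i$, in the same order.

The initial pool of houses shrinks from a set $B$ to a subset $A$. Each predecessor's choice preserves this inclusion: her favorite in $B$ either lies outside $A$ or is also her favorite in $A$. Thus withholding leaves $i$ a subset of the houses from which she would otherwise choose. ∎
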